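\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\qprob}{\mathsf{Q}}
\newcommand{\expec}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\loss}{\mathbb{L}}
\newcommand{\val}{\mathbb{V}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hZ}{\widehat{Z}}
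\newcommand{\hxi}{\widehat{\xi}}

\begin{document}

\title{\bf Minimax loss of growth in fund models\\ with moving exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fund model the growth-optimal portfolio is a combination of a few funds. Kardaras, Koo and Ruf found that the best linear unbiased estimate of the exposures from one short window loses half the number of funds, whatever the market. We prove that this independence of the market persists when all portfolios compete and the exposures move. Suppose that returns are continuous, that the total variance of the funds up to the horizon is a constant $\tau$, and that the drift and the quadratic variation of the exposures obey mean-square bounds, with the drift measured against the covariation of the funds. Then the minimax expected loss of growth is $\ell\tau$, up to an explicit term free of $\tau$, where $\ell$ solves a cubic equation involving only the two bounds. The covariation may be random, singular and driven by past returns. We also find the exact constant for each integer order of smoothness, and one portfolio that attains all these constants at a logarithmic extra cost. For smooth exposures in calendar time, and bounded, uniformly elliptic, equicontinuous covariance rates, exponentially weighted least squares is asymptotically minimax.
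\end{abstract}

\section*{Introduction}

\subsection*{Discussion and contributions}

This paper determines how much growth is lost by an investor who has to learn a moving growth-optimal portfolio. We work with the continuous-time \emph{fund models} of \citet{KKR}. By their Proposition~2.1, these are the models whose growth-optimal portfolio has the form $f\theta$, for given funds $f=(f^k;\,k\in K)$ and an unobserved process $\theta$. We call $\theta$ the \emph{exposure}.

The central statistical result of \citet[\S2.2]{KKR} concerns one short window, on which $\theta$ is treated as constant and returns as Gaussian. Among linear unbiased estimators the best one uses only fund returns, and its expected distance from growth optimality is $|K|/2$, regardless of any other feature of the market. This leaves open what an investor loses over time. The exposure moves, so averaging the past creates a bias. The covariation moves too and may react to returns, so the data are not Gaussian. Biased or nonlinear rules might also do better. We account for all three effects and show that both conclusions survive in a minimax form: fund returns suffice, and the rate of loss does not depend on the market.

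Our first and main result is Theorem~\ref{thm:main}. Write $C_f$ for the covariation of the fund returns, and let the horizon $T$ be such that $\trace\,C_f(T)$ is a constant $\tau$. Consider all exposures with $\d\theta=(\d C_f)u+\d N$, where $u$ has mean square at most $p$ and the martingale $N$ has variance at most $\sigma^2$, both per unit of $\tau$, and where $\theta(0)$ is bounded in mean square. In every continuous market, the smallest worst-case loss over all portfolios is
\begin{equation*}
\ell\tau+O(|K|),\qquad\text{where}\quad 2\ell(\ell-\sigma)^2=p,\quad \ell\ge\sigma .
\end{equation*}
The error bounds are explicit and depend on neither $\tau$ nor the market. The lower bound holds in each market separately. For funds of unit volatility we have $\tau=|K|T$, so each fund costs $\ell$ per unit of time, whatever the correlations.

Second, Theorem~\ref{thm:linear} gives the same kind of formula for exposures of finite variation that follow any controllable and observable linear law of motion. In particular, suppose that the $m$th derivative of $\theta$ with respect to $C_f$ has mean square at most $p$. Then the rate of loss is $(p/(2\rho_m))^{1/(2m+1)}$, where $\rho_m$ is the minimum of an explicit polynomial, and
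\[
\rho_1=1,\qquad \rho_2=\frac34,\qquad \rho_3=\frac{97-26\sqrt{13}}{27}.
\]
A single portfolio, which knows none of $m,p,\sigma,\tau$, attains these rates and the one above at an extra cost of order $\log\tau$ (Theorem~\ref{thm:adapt}).

Third, Theorem~\ref{thm:ls} returns to the estimator of \citet{KKR}, taken with an exponential window. Here $\theta$ is absolutely continuous, its speed is bounded in mean square in calendar time, and the covariance rate is bounded, uniformly elliptic and equicontinuous. As the bound on the speed grows and the window shrinks accordingly, this estimator is asymptotically minimax among all portfolios, and the minimax loss is $|K|/2$ per window.

Some bound on the movement of $\theta$ is unavoidable, since our lower bounds tend to infinity with $p$. As in \citet{KKR}, the exposure is an adapted process and may react to past returns. The lower bounds use this freedom, and we do not claim that the constants are optimal for deterministic exposures.

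\subsection*{Related literature}

\citet{KZ} compute the cost of estimation for independent returns with fixed parameters. For moving parameters, \citet{KL}, \citet{MC}, \citet{BW} and, for portfolios, \citet{ZWZJ} obtain orders of magnitude under various smoothness or path-length constraints, without exact constants. \citet{Pinsker} found the exact constant for estimating a deterministic smooth signal in white noise from the whole sample, which an investor cannot do.

The closest work to ours treats time-invariant systems in information theory and control. In white noise, half the integrated filtering error is a mutual information \citep{KZZ}, and minimax filtering is thereby tied to channel capacity \citep{NW}. For Brownian returns our problem is a relative of the feedback capacity problem with coloured noise. \citet{Kim} solves that problem for first-order moving averages, and our constant $(p/2)^{1/3}$ for $\sigma=0$ is the low-power asymptote of his formula at a unit root. \citet{SHS} obtain a cubic equation for a scalar continuous-time channel. \citet{Gattami} and \citet{SKH} give convex programmes for state-space noise in discrete time, on which our programme \eqref{eq:primal} is modelled; see also \citet{FS}. Our least favourable models adapt the coding scheme of \citet{SK}, viewed as an unstable linear system as in \citet{Elia}. Our upper bounds use the quadratic energy method of mixed $H_2/H_\infty$ theory \citep{DZGB}. The estimator \eqref{eq:lms} is the least-mean-squares filter, whose $H_\infty$ optimality for a fixed parameter is due to \citet{HSK}.

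Our contribution is to show that constants of this time-invariant type are exact for an \emph{arbitrary adapted matrix} covariation, at every horizon, up to a term of order $|K|$. We know of no earlier result of this kind.

\subsection*{Structure of the paper}

Section~\ref{S:market} fixes the setting. Section~\ref{S:est} states the main theorem and proves its upper bound, and Section~\ref{S:filter} proves the lower bound. Section~\ref{S:smooth} treats higher smoothness and adaptation, and Section~\ref{S:ls} treats least squares. Section~\ref{S:concl} concludes. Two auxiliary lemmas and a computation are in the appendix.

\section{Market and loss of growth}\label{S:market}

A \textbf{market} consists of the following objects:
\begin{itemize}
\item a probability $\qprob$ and a filtration $\cF$ satisfying the usual conditions;
\item a continuous $(\cF,\qprob)$-local martingale $R=(R_i;\,i\in I)$ of excess returns, with covariation $C$;
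\item an $\cF$-predictable, $\Real^{I\times K}$-valued process $f$ whose columns, the funds, are $R$-integrable;
\item a finite $\cF$-stopping time $T$.
\end{itemize}
The sets $I$ and $K$ are finite. The filtration $\cF$ is the investor's information and may contain more than returns. We call $\cF$-predictable processes \emph{observable}. A \emph{portfolio} is any observable, $R$-integrable, $\Real^I$-valued process $\pi$. Its wealth $X_\pi$ is the stochastic exponential of $\int_0^\cdot\pi^*\d R$. A star denotes transposition, and $\norm{\cdot}$ is the Euclidean or Frobenius norm. Set
\[
R_f:=\int_0^\cdot f^*\d R,\qquad C_f:=\int_0^\cdot f^*(\d C)f,\qquad O:=\trace\,C_f .
\]
Then $\d C_f=q\,\d O$ for an observable nonnegative definite $q$ of trace one. We make no rank assumption.

To vary the exposure while keeping the market fixed, we change measure as in \citet[\S3.4]{KKR}. Extend the probability space if necessary, and let $\cG\supseteq\cF$ be a filtration in which $R$ is still a $\qprob$-local martingale. Let $\theta$ be an $\Real^K$-valued, $\cG$-adapted c\`adl\`ag process with $\expec_\qprob[X_{f\theta}(T)]=1$, and set $\d\prob:=X_{f\theta}(T)\,\d\qprob$. We call this a \textbf{fund model} on the market and refer to it by its exposure $\theta$. By Girsanov's theorem, on $[0,T]$,
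\begin{equation}\label{eq:dyn}
\d R=(\d C)f\theta+\d M,\qquad \d R_f=(\d C_f)\theta+\d M_f,
\end{equation}
where $M$ and $M_f$ are continuous $(\cG,\prob)$-local martingales. Thus $\nu:=f\theta$ is growth-optimal. From now on $\expec$ is expectation under $\prob$.

The drift of $\log(X_\nu/X_\pi)$ is the distance from growth optimality used by \citet{KKR}. Its expected total is the \textbf{loss of growth}
\[
\loss(\pi;\theta):=\frac12\,\expec\int_0^T(\pi-f\theta)^*(\d C)(\pi-f\theta).
\]
For a class $\cM$ of fund models on one market, the \textbf{minimax loss} is
\[
\val(\cM):=\inf_\pi\,\sup_{\theta\in\cM}\loss(\pi;\theta).
\]
The infimum is over all portfolios, including those that hold assets outside the funds.

Except in Lemma~\ref{lem:bayes} and Section~\ref{S:ls}, we assume that
\begin{equation}\label{eq:tau}
\trace\,C_f(T)=\tau\quad\text{for a constant }\tau>0 .
\end{equation}
This holds if $T$ is the time at which $O$ reaches $\tau$. It also holds, with $\tau=|K|T$, if $T$ is deterministic and each fund is levered to unit volatility. Levering does not change the span of the funds.

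We shall often use the following fact. If $U$ and $U'$ are nonnegative, nondecreasing and adapted, and $U-U'$ is bounded above by a local martingale starting at zero, then $\expec[U(T)]\le\expec[U'(T)]$. This follows by stopping and monotone convergence, and we refer to it as \emph{localisation}.

\section{Estimation of a moving exposure}\label{S:est}

\subsection{The minimax loss}

For $p,\sigma\ge0$ and $z>0$, let $\cM(p,\sigma,z)$ be the class of fund models with
\[
\d\theta=(\d C_f)u+\d N,
\]
where $u$ is $\cG$-predictable, $N$ is a $(\cG,\prob)$-local martingale starting at zero, and
\[
\expec\int_0^Tu^*(\d C_f)u\le p\tau,\qquad
\expec\big[\trace\,[N](T)\big]\le\sigma^2\tau,\qquad
\expec\norm{\theta(0)}^2\le z|K|.
\]
The martingale $N$ may jump and may be correlated with returns in any way. With one fund, $u$ is the drift of $\theta$ per unit of realised variance. With uncorrelated funds of unit volatility, $\theta$ is the vector of their Sharpe ratios and $u$ is its ordinary drift.

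\begin{thm}\label{thm:main}
Let $p,\sigma\ge0$ with $p+\sigma>0$, and let $z>0$. Let $\ell$ be the unique solution of
\[
2\ell(\ell-\sigma)^2=p,\qquad\ell\ge\sigma .
\]
Set $\gamma:=2\ell-\sigma$, and define $\hth$ by $\hth(0)=0$ and
\begin{equation}\label{eq:lms}
\d\hth=\gamma\big(\d R_f-(\d C_f)\hth\big).
\end{equation}
Then, in every market satisfying \eqref{eq:tau}, the class $\cM=\cM(p,\sigma,z)$ has
\begin{equation}\label{eq:main}
\ell\tau-\frac{|K|}{2}\log^+\frac{2\ell}{z}\ \le\ \val(\cM)\ \le\ \sup_{\theta\in\cM}\loss(f\hth;\theta)\ \le\ \ell\tau+\frac{z|K|}{2(3\ell-\sigma)} .
\end{equation}
In particular, $\ell\tau\le\val(\cM)\le\ell\tau+|K|/2$ when $z=2\ell$.
\end{thm}

Here is the reason why the market drops out. A direction in which the funds are volatile is one in which errors are expensive, but it is also one in which returns are informative. The matrix $\d C_f$ governs both effects, and it also sets the scale for the drift of $\theta$. As a result, the least favourable exposure for $z=2\ell$ keeps the investor's conditional covariance equal to $2\ell\,\id$ however $\d C_f$ rotates, and only the trace of $\d C_f$ enters the loss.

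The estimator \eqref{eq:lms} uses fund returns alone. By \eqref{eq:main}, other assets and other data can lower the worst-case loss by at most a term that does not grow with $\tau$.

\begin{exa}
Take funds of unit volatility and a deterministic horizon. If $\sigma=0$, then $\gamma=(4p)^{1/3}$ and $\ell\tau=(|K|/2)\gamma T$. For one fund whose Sharpe ratio moves at a root-mean-square speed of $0.01$ per year, the memory $1/\gamma$ of \eqref{eq:lms} is about $13.6$ years and $\ell$ is about $3.7\%$ per year. At the other extreme, if $p=0$, then $\ell\tau=\sigma|K|T$.
\end{exa}

\subsection{Proof of the upper bound}

Fix $\theta\in\cM$ and set $e:=\theta-\hth$ and $a:=\ell-\sigma$. By \eqref{eq:dyn},
\[
\d e=(\d C_f)(u-\gamma e)+\d N-\gamma\,\d M_f .
\]
Hence, up to the differential of a local martingale,
\[
\d\norm{e}^2=2e^*(\d C_f)u-2\gamma\,e^*(\d C_f)e+\d\,\trace\,[N-\gamma M_f].
\]
The Kunita--Watanabe inequality gives
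\[
\expec\big[\trace\,[N-\gamma M_f](T)\big]\le(\sigma+\gamma)^2\tau=4\ell^2\tau .
\]
If $p>0$, then $a>0$ and $p/a=2\ell a$, and we use
\[
2e^*(\d C_f)u\le a\,e^*(\d C_f)e+a^{-1}u^*(\d C_f)u .
\]
If $p=0$, then $a=0$ and the term containing $u$ vanishes. In both cases, $\norm{e}^2\ge0$ and localisation yield
\[
(2\gamma-a)\,2\loss(f\hth;\theta)\le z|K|+(2\ell a+4\ell^2)\tau .
\]
Since $2\gamma-a=2\ell+a=3\ell-\sigma$, this is the last inequality in \eqref{eq:main}. \qed

\section{Filtering and least favourable models}\label{S:filter}

We now construct fund models in which no portfolio does well. They hide one Gaussian vector from the investor and amplify its unknown part as fast as it is learnt.

\subsection{Bayesian updating}

Call an $\Real^K$-valued process $\vartheta$ a \emph{linear filter} if it is a fixed linear function of a finite-dimensional process $S$ that solves
\begin{equation}\label{eq:linfilter}
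\d S=\alpha S\,\d O+\beta\,\d W,\qquad S(0)=0,\qquad \d W:=\d R_f-(\d C_f)\vartheta,
\end{equation}
for bounded observable matrix processes $\alpha$ and $\beta$. This is a linear equation for $S$ with bounded coefficients, so it has a unique solution. The next lemma is a version of the Gaussian updating in \citet[\S3.4]{KKR}.

\begin{lemma}\label{lem:bayes}
Suppose that $O(T)$ is bounded. Let $\vartheta$ be a linear filter and $G$ a continuous observable $\Real^{K\times d}$-valued process. Let $\xi$ be standard normal in $\Real^d$ and independent of $\cF$ under $\qprob$, and let $\cG$ be generated by $\cF$ and $\xi$. Define
\[
J:=\id+\int_0^\cdot G^*(\d C_f)G,\qquad \hxi:=\int_0^\cdot J^{-1}G^*\d W,\qquad \theta:=\vartheta+G(\xi-\hxi).
\]
Then $\theta$ is a fund model. Under $\prob$, at every $\cF$-stopping time in $[0,T]$, the $\cF$-conditional law of $\xi$ is normal with mean $\hxi$ and covariance $J^{-1}$. Moreover, every portfolio $\pi$ satisfies
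\begin{equation}\label{eq:bayesloss}
\loss(\pi;\theta)\ge\loss(f\vartheta;\theta)=\tfrac12\,\expec[\log\det J(T)] .
\end{equation}
\end{lemma}

\begin{proof}
Set $\eta:=\xi-\hxi$ and $e:=G\eta$. Since $\d\log\det J=\trace(J^{-1}\d J)$, It\^o's formula gives
\[
\d(\eta^*J\eta)=-2e^*\d W+e^*(\d C_f)e+\d\log\det J .
\]
Also $\d\log(X_{f\theta}/X_{f\vartheta})=e^*\d W-\frac12e^*(\d C_f)e$. Therefore
\begin{equation}\label{eq:density}
X_{f\theta}\exp\big(-\tfrac12\norm{\xi}^2\big)=X_{f\vartheta}\,(\det J)^{1/2}\exp\big(-\tfrac12(\xi-\hxi)^*J(\xi-\hxi)\big).
\end{equation}
The processes $X_{f\vartheta}$, $J$ and $\hxi$ are observable. Integrating out $\xi$ gives $\expec_\qprob[X_{f\theta}(T)]=\expec_\qprob[X_{f\vartheta}(T)]$, which equals one by Lemma~\ref{lem:mart}. So $\theta$ is a fund model, and Bayes' rule applied to \eqref{eq:density} gives the conditional law.

Inside an expected integral against an observable increasing process, a nonnegative integrand may be replaced by its $\cF$-optional projection. As $\eta$ has conditional mean zero and covariance $J^{-1}$, we get
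\[
2\loss(\pi;\theta)=\expec\int_0^T(\pi-f\vartheta)^*(\d C)(\pi-f\vartheta)+\expec\int_0^T\trace\big(J^{-1}G^*(\d C_f)G\big).
\]
The last integral is $\log\det J(T)$, which proves \eqref{eq:bayesloss}.
\end{proof}

\subsection{A construction valid in every market}

We state the construction in the generality needed for Section~\ref{S:smooth}. The state is a matrix on which $\d C_f$ acts from the left, while all constant coefficients act from the right. The two actions commute, and this is why no assumption on $\d C_f$ is needed.

\begin{proposition}\label{prop:lfm}
Assume \eqref{eq:tau}. Let $A\in\Real^{n\times n}$, $b,h\in\Real^n$ and $\sigma\ge0$. Suppose that $H\in\Real^{r\times r}$, $B\in\Real^{n\times r}$ and $g,v\in\Real^r$ satisfy
\begin{equation}\label{eq:alg}
H+H^*=gg^*,\qquad B^*h=g,\qquad BH=AB+b(v+\sigma g)^* .
\end{equation}
Then for each $\varepsilon\in(0,1]$ there is a fund model $\theta=Zh$, with $Z$ taking values in $\Real^{K\times n}$, such that
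\begin{gather*}
\d Z=(\d C_f)(ZA^*+ub^*)-\sigma(\d M_f)b^*,\\
\expec\int_0^Tu^*(\d C_f)u\le\norm{v}^2\tau,\qquad \expec\norm{Z(0)}^2=\varepsilon\norm{B}^2|K|,
\end{gather*}
for a $\cG$-predictable $u$, and such that every portfolio $\pi$ has
\[
\loss(\pi;\theta)\ge\tfrac12\norm{g}^2\tau-\tfrac12r|K|\log(1/\varepsilon).
\]
\end{proposition}

\begin{proof}
Identify $\Real^d$, for $d=r|K|$, with $\Real^{K\times r}$ under the Frobenius inner product. Let $\Phi$ be the flow on this space of the pathwise linear equation $\d y=(\d C_f)yH^*$, with $\Phi(0)=\id$. It is continuous, observable and invertible. The map $y\mapsto qyH^*$ has trace $(\trace\,q)(\trace\,H)=\norm{g}^2/2$, so Liouville's formula gives
\[
\log\det\Phi(T)=\tfrac12\norm{g}^2\tau .
\]
By the first relation in \eqref{eq:alg}, for each fixed $y$,
\[
\d\norm{\Phi y}^2=\trace\big((\Phi y)^*(\d C_f)(\Phi y)(H+H^*)\big)=\big((\Phi y)g\big)^*(\d C_f)\big((\Phi y)g\big).
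\]
Define $Gy:=\sqrt\varepsilon\,(\Phi y)g$. Then the process $J$ of Lemma~\ref{lem:bayes} equals $(1-\varepsilon)\id+\varepsilon\Phi^*\Phi$. In particular $J\ge\varepsilon\Phi^*\Phi$, so that
\begin{equation}\label{eq:Jbounds}
\kappa:=\varepsilon\Phi J^{-1}\Phi^*\le\id,\qquad \log\det J(T)\ge\norm{g}^2\tau+r|K|\log\varepsilon .
\end{equation}

Write $\kappa[y]$ for the action of $\kappa$ on $y\in\Real^{K\times r}$. Let $\vartheta:=\hZ h$, where $\hZ(0)=0$ and
\[
\d\hZ=(\d C_f)\hZ A^*+\kappa[(\d W)g^*]\,B^*-\sigma(\d W)b^* .
\]
Since $q$ and $\kappa$ are bounded, $\vartheta$ is a linear filter. Let $\theta$ be the model given by Lemma~\ref{lem:bayes}. The bound on the loss follows from \eqref{eq:bayesloss} and \eqref{eq:Jbounds}.

It remains to find $Z$. Set $Y:=\sqrt\varepsilon\,\Phi(\xi-\hxi)$, so that $\theta=\vartheta+Yg$. Since $G^*x=\sqrt\varepsilon\,\Phi^*(xg^*)$ for $x\in\Real^K$,
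\[
\d Y=(\d C_f)YH^*-\kappa[(\d W)g^*].
\]
Put $Z:=\hZ+YB^*$ and $u:=Yv$. Then $Zh=\theta$. Using \eqref{eq:alg} and $\d W=(\d C_f)Yg+\d M_f$, we find
\begin{align*}
\d Z&=(\d C_f)\big(ZA^*+Y(v+\sigma g)b^*\big)-\sigma(\d W)b^*\\
&=(\d C_f)(ZA^*+ub^*)-\sigma(\d M_f)b^* .
\end{align*}
The initial value $Z(0)=\sqrt\varepsilon\,\xi B^*$ has the stated second moment. Finally, $Y$ has conditional mean zero and conditional covariance $\kappa\le\id$. For $x\in\Real^K$, the number $x^*u$ is the inner product of $Y$ with $xv^*$, so its conditional second moment is at most $\norm{x}^2\norm{v}^2$. Hence the optional projection of $u^*qu$ is at most $\norm{v}^2$. Integrating against $\d O$ gives the bound on $u$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:lfm} with $n=r=1$, $A=0$, $b=h=1$ and
\[
H=\ell,\qquad B=g=\sqrt{2\ell},\qquad v=(\ell-\sigma)\sqrt{2\ell},\qquad \varepsilon=\min\{1,z/(2\ell)\}.
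\]
Then \eqref{eq:alg} holds and $v^2=p$. The martingale $N=-\sigma M_f$ has $\trace\,[N](T)=\sigma^2\tau$. So the model belongs to $\cM(p,\sigma,z)$, and the first inequality in \eqref{eq:main} follows.
\end{proof}

\begin{remark}
In this model $\d\theta=(\ell-\sigma)(\d C_f)(\theta-\vartheta)-\sigma\,\d M_f$. The exposure drifts away from the investor's estimate, and it falls when returns are unexpectedly high.
\end{remark}

\section{Higher smoothness}\label{S:smooth}

\subsection{Linear laws of motion}

Fix $A\in\Real^{n\times n}$ and $b,h\in\Real^n$. We assume that the vectors $A^jb$, $j\ge0$, span $\Real^n$ (controllability), and that the vectors $(A^*)^jh$, $j\ge0$, do too (observability in the sense of linear systems). For $p,z>0$, let $\cS(p,z)$ be the class of fund models with $\theta=Zh$, where $Z$ is $\cG$-adapted and $\Real^{K\times n}$-valued, $u$ is $\cG$-predictable, and
\[
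\d Z=(\d C_f)(ZA^*+ub^*),\qquad \expec\int_0^Tu^*(\d C_f)u\le p\tau,\qquad\expec\norm{Z(0)}^2\le z|K| .
\]
This covers smooth, mean-reverting and cyclical exposures. Define
\begin{equation}\label{eq:primal}
\ell(p):=\max\Big\{\tfrac12h^*\Sigma h\ :\ ww^*\le p\Sigma,\ \ \Sigma hh^*\Sigma\le A\Sigma+\Sigma A^*+bw^*+wb^*\Big\},
\end{equation}
where $\Sigma\in\Real^{n\times n}$ is symmetric and $w\in\Real^n$. Lemma~\ref{lem:sdp} shows that the maximum is attained and positive. Neither the market nor $|K|$ appears in \eqref{eq:primal}.

\begin{thm}\label{thm:linear}
There are $k\in\Real^n$, depending only on $(A,b,h,p)$, and $\Delta<\infty$, depending only on $(A,b,h,p,z)$, with the following property. Define $\hth:=\hZ h$, where $\hZ(0)=0$ and
\[
\d\hZ=(\d C_f)\hZ A^*+\big(\d R_f-(\d C_f)\hZ h\big)k^* .
\]
Then, in every market satisfying \eqref{eq:tau},
\[
\ell(p)\tau-\Delta|K|\ \le\ \val(\cS(p,z))\ \le\ \sup_{\theta\in\cS(p,z)}\loss(f\hth;\theta)\ \le\ \ell(p)\tau+\Delta|K| .
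\]
\end{thm}

\begin{proof}
For the lower bound, apply Proposition~\ref{prop:lfm} with $\sigma=0$, with $(H,B,g,v)$ from Lemma~\ref{lem:sdp}(b), and with $\varepsilon=\min\{1,z/\norm{B}^2\}$.

For the upper bound, take $(\Lambda,k,\mu)$ from Lemma~\ref{lem:sdp}(a). Fix $\theta\in\cS(p,z)$ and set $Y:=Z-\hZ$ and $e:=Yh=\theta-\hth$. Then
\[
\d Y=(\d C_f)(YA^*-Yhk^*+ub^*)-(\d M_f)k^* .
\]
The drift of $V:=\trace(Y\Lambda Y^*)\ge0$ with respect to $O$ is
\[
2\,\trace\big(q(YA^*-Yhk^*+ub^*)\Lambda Y^*\big)+k^*\Lambda k .
\]
Write $q=\sum_jx_jx_j^*$, apply \eqref{eq:dissip} with $y=Y^*x_j$ and $t=u^*x_j$, and sum over $j$. This bounds the drift by $\mu\,u^*qu-e^*qe+k^*\Lambda k$. Localisation gives
\begin{equation}\label{eq:upperlin}
2\loss(f\hth;\theta)\le\expec[V(0)]+(\mu p+k^*\Lambda k)\tau\le\norm{\Lambda}z|K|+2\ell(p)\tau ,
\end{equation}
as required.
\end{proof}

For an integer $m\ge1$, let $\cS_m(p,z)$ be the class in which the columns $Z_1,\dots,Z_m$ of $Z$ satisfy
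\[
\theta=Z_1,\qquad\d Z_j=(\d C_f)Z_{j+1}\quad(j<m),\qquad\d Z_m=(\d C_f)u .
\]
This is a Sobolev ball of order $m$, with derivatives taken with respect to $C_f$. Note that $\cS_1(p,z)=\cM(p,0,z)$. Below, $e_1,\dots,e_m$ is the standard basis of $\Real^m$.

\begin{corollary}\label{cor:sobolev}
For $\cS_m(p,z)$, Theorem~\ref{thm:linear} holds with
\[
\ell(p)=\Big(\frac{p}{2\rho_m}\Big)^{\frac1{2m+1}},\qquad
\rho_m:=\min\big\{\norm{E^me_1}^2:\ E\in\Real^{m\times m},\ E+E^*=2e_1e_1^*\big\}.
\]
We have $\rho_1=1$, $\rho_2=3/4$ and $\rho_3=(97-26\sqrt{13})/27$.
\end{corollary}

\begin{proof}
Here $n=m$, $b=e_m$, $h=e_1$, and $A$ has ones on the superdiagonal and zeros elsewhere. This system is controllable and observable. For $\sigma=0$, the last two relations in \eqref{eq:alg} say that the rows of $B$ are $g^*,g^*H,\dots,g^*H^{m-1}$ and that $v^*=g^*H^m$. Any solution of \eqref{eq:alg} with $\norm{v}^2\le p$ gives a feasible point $(\Sigma,w)=(BB^*,Bv)$ of \eqref{eq:primal}, with value $\norm{g}^2/2$. By Lemma~\ref{lem:sdp}(b), the maximum is attained by such a solution with $r\le m$. Padding with zeros, we get
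\[
\ell(p)=\max\big\{\tfrac12\norm{g}^2:\ H\in\Real^{m\times m},\ H+H^*=gg^*,\ \norm{(H^*)^mg}^2\le p\big\}.
\]
For $g\ne0$, an orthogonal change of basis gives $g=\sqrt{2l}\,e_1$ with $l>0$, and $H^*=lE$ with $E+E^*=2e_1e_1^*$. The objective is then $l$, and the constraint reads $2l^{2m+1}\norm{E^me_1}^2\le p$. This proves the formula, and shows that $\rho_m$ is attained and positive. The three values are computed in Remark~\ref{rem:rho}.
\end{proof}

\subsection{Unknown smoothness}

The filters above depend on the class. This dependence can be removed by dividing the initial capital among them, as in \citet{Cover}.

\begin{thm}\label{thm:adapt}
In every market there is a portfolio $\pi^\circ$, invested only in the funds and not depending on $T$, with the following property. Let $\cM$ be any class $\cM(p,\sigma,z)$ of Theorem~\ref{thm:main} or any class $\cS_m(p,z)$, and let $\ell$ be its constant. If \eqref{eq:tau} holds, then
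\[
\sup_{\theta\in\cM}\loss(\pi^\circ;\theta)\le\ell\tau+\Delta\big(|K|+\log(2+\tau)\big),
\]
where $\Delta$ depends only on the parameters $(p,\sigma,z)$ or $(m,p,z)$.
\end{thm}

\begin{proof}
Let $\iota=(m,j,i,i')$ range over quadruples of positive integers. For $m=1$, let $\pi_\iota$ be the portfolio of Theorem~\ref{thm:main} with parameters $(p',\sigma')=2^{-j}(i,i')$. For $m\ge2$, let it be the portfolio of Corollary~\ref{cor:sobolev} with parameter $p'=2^{-j}i$. Choose weights $w_\iota$ proportional to $(mjii')^{-2}$ with sum one, and put $X:=\sum_\iota w_\iota X_{\pi_\iota}$.

By the maximal inequality for nonnegative $\qprob$-supermartingales, the series converges uniformly in probability. For continuous local martingales this implies that the quadratic variations of the remainders tend to zero in probability. Hence $X-1$ is again a stochastic integral with respect to $R_f$. As $X>0$, it is the wealth of a portfolio $\pi^\circ$ in the funds. Since $\log(X_\nu/X)\le\log(X_\nu/X_{\pi_\iota})-\log w_\iota$, localisation gives
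\begin{equation}\label{eq:mix}
\loss(\pi^\circ;\theta)\le\loss(\pi_\iota;\theta)-\log w_\iota
\end{equation}
in every fund model.

Given $\cM$ and $\tau$, take the least $j$ with $\delta:=2^{-j}\le(2+\tau)^{-3}$. Choose $\iota$ with this $j$, with the order $m$ of the class, with $p'\in(p,p+\delta]$ and with $\sigma'\in(\sigma,\sigma+\delta]$. Here $m=1$ for $\cM(p,\sigma,z)$, and $\sigma=0$ for $\cS_m(p,z)$. Then $-\log w_\iota$ is at most a constant times $\log(2+\tau)$, and $\cM$ is contained in the class with the primed parameters. Call the constant of that class $\ell'$.

Suppose that $m=1$. The number $a=\ell-\sigma$ solves $2(\sigma+a)a^2=p$. The left side is increasing in $\sigma$, superadditive in $a$, and at least $a^3$. So $\ell\le\ell'\le\ell+\delta+\delta^{1/3}$, and $\ell'\tau\le\ell\tau+2$. The last term of \eqref{eq:main} for the primed class is at most $z|K|/(4\ell)$.

Suppose that $m\ge2$. Then $\ell'-\ell$ is at most a constant times $\delta$, by Corollary~\ref{cor:sobolev}. The matrix $\Lambda$ in \eqref{eq:upperlin} is bounded for $p'\in[p,p+1]$, by Lemma~\ref{lem:sdp}(a). In both cases \eqref{eq:mix} gives the claim.
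\end{proof}

\section{Local least squares}\label{S:ls}

So far the speed of $\theta$ has been measured against $C_f$, and no regularity of $C_f$ was needed. We now measure it in calendar time, in the norm that defines the loss. For this we drop \eqref{eq:tau} and assume the following instead. The horizon $T>0$ is deterministic, and $\d C_f=c\,\d t$ for an observable positive definite $c$ such that $c$ and $c^{-1}$ are bounded and
\begin{equation}\label{eq:modulus}
c(s)\le\big(1+\omega(|t-s|)\big)\,c(t),\qquad s,t\in[0,T].
\end{equation}
Here $\omega:[0,T]\to[0,\infty)$ is deterministic and nondecreasing, with $\omega(0+)=0$. For $p,z>0$, let $\cC(p,z)$ be the class of fund models with absolutely continuous $\theta$ and
\[
\expec\int_0^T\dot\theta^*c\,\dot\theta\,\d t\le p|K|T,\qquad\expec[\theta(0)^*c(0)\theta(0)]\le z|K| .
\]

The estimator of \citet[\S2.2]{KKR} divides the fund returns in a window by their covariation. With exponential weights of total mass $1/\gamma$, and a start-up term, it becomes
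\[
\hth(t):=D(t)^{-1}\int_0^t\mathrm{e}^{-\gamma(t-s)}\d R_f(s),\qquad
D(t):=\frac{\mathrm{e}^{-\gamma t}}{\gamma}c(0)+\int_0^t\mathrm{e}^{-\gamma(t-s)}\d C_f(s).
\]

\begin{thm}\label{thm:ls}
Under the assumptions of this section, set $\gamma:=(4p)^{1/3}$, $\bar\omega:=1+\omega(T)$ and $\delta:=\int_0^\infty\gamma\mathrm{e}^{-\gamma s}\omega(s\wedge T)\,\d s$. If $\gamma\ge z\bar\omega$, then
\[
\frac{|K|}2\Big(\gamma T-\log\frac{\gamma\bar\omega}z\Big)\le\val(\cC(p,z))\le\sup_{\theta\in\cC(p,z)}\loss(f\hth;\theta)\le\frac{|K|}2(1+\delta)^2\Big(\gamma T+\frac z\gamma\Big).
\]
Consequently, as $p\to\infty$, both middle terms divided by $\gamma T$ tend to $|K|/2$.
\end{thm}

If the length of a window is taken to be the mass $1/\gamma$ of its weights, then $\gamma T$ is the number of windows. In this sense $|K|/2$ per window is the minimax loss over all portfolios, with the bias included.

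\begin{proof}
We have $\gamma D(t)=\int_0^\infty\gamma\mathrm{e}^{-\gamma s}c((t-s)^+)\,\d s$. By \eqref{eq:modulus} and Jensen's inequality,
\[
(1+\delta)^{-1}c\le\gamma D\le(1+\delta)c .
\]
Also $\dot D=c-\gamma D$ and $\d\hth=D^{-1}(\d R_f-c\hth\,\d t)$. Fix $\theta\in\cC(p,z)$ and put $e:=\theta-\hth$ and $V:=e^*De$. Since $2e^*D\dot\theta\le(\gamma/2)V+(2/\gamma)\dot\theta^*D\dot\theta$, the drift rate of $V$ is
\begin{align*}
&-e^*ce-\gamma V+2e^*D\dot\theta+\trace(D^{-1}c)\\
&\qquad\le-\frac{3}{2(1+\delta)}\,e^*ce+(1+\delta)\Big(\frac{2}{\gamma^2}\dot\theta^*c\,\dot\theta+\gamma|K|\Big).
\end{align*}
As $p=\gamma^3/4$, localisation gives
\[
\frac{3}{1+\delta}\,\loss(f\hth;\theta)\le\frac{z|K|}{\gamma}+\frac32(1+\delta)\gamma|K|T,
\]
which implies the upper bound.

For the lower bound, apply Lemma~\ref{lem:bayes} with $G(t):=\sqrt z\,\mathrm{e}^{\gamma t/2}c(0)^{-1/2}$ and the linear filter $\d\vartheta=GJ^{-1}G^*\d W$. Then $\d\vartheta=G\,\d\hxi$, so $\theta$ is absolutely continuous with $\dot\theta=(\gamma/2)(\theta-\vartheta)$. Also $\expec[\theta(0)^*c(0)\theta(0)]=z|K|$. By \eqref{eq:modulus}, the eigenvalues of $J(T)$ lie between
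\[
1+\frac{z}{\gamma\bar\omega}(\mathrm{e}^{\gamma T}-1)\ge\frac{z}{\gamma\bar\omega}\mathrm{e}^{\gamma T}
\qquad\text{and}\qquad
1+\frac{z\bar\omega}{\gamma}(\mathrm{e}^{\gamma T}-1)\le\mathrm{e}^{\gamma T},
\]
where we used $\gamma\ge z\bar\omega$. The second estimate and \eqref{eq:bayesloss} give
\[
\expec\int_0^T\dot\theta^*c\,\dot\theta\,\d t=\frac{\gamma^2}4\,\expec[\log\det J(T)]\le p|K|T,
\]
so $\theta\in\cC(p,z)$. The first estimate and \eqref{eq:bayesloss} give the lower bound. Finally, $\delta\to0$ as $\gamma\to\infty$.
\end{proof}

\section{Conclusion}\label{S:concl}

In continuous fund models, under mean-square bounds on the movement of the exposure relative to the covariation of the funds, the minimax loss of growth is a market-free constant times the total variance of the funds, up to a term of order $|K|$. A linear filter of fund returns attains this bound. We have not treated returns with jumps, fractional orders of smoothness, or exposures that cannot react to returns. Determining the constants in those cases would be of interest.

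\appendix
\section{Technical Results}

\subsection{An auxiliary lemma for Section~\ref{S:filter}}

The following is a linear-growth criterion of the type due to \citet{Benes}.

\begin{lemma}\label{lem:mart}
If $O(T)\le\bar\tau$ for a constant $\bar\tau$ and $\vartheta$ is a linear filter, then $\expec_\qprob[X_{f\vartheta}(T)]=1$.
\end{lemma}

\begin{proof}
With $S$ as in \eqref{eq:linfilter}, let $T_j:=T\wedge\inf\{t:\norm{S(t)}\ge j\}$. By Novikov's criterion, $\d\prob_j:=X_{f\vartheta}(T_j)\,\d\qprob$ is a probability. Under $\prob_j$, and up to $T_j$, the process $W$ is a local martingale with covariation $C_f$. Since $\alpha$ and $\beta$ are bounded, there is a constant $\lambda\ge0$, independent of $j$, such that $\mathrm{e}^{-\lambda O}(1+\norm{S}^2)$ stopped at $T_j$ is a $\prob_j$-supermartingale. Hence $\prob_j[T_j<T]\le\mathrm{e}^{\lambda\bar\tau}/(1+j^2)$, and
\[
1\ge\expec_\qprob[X_{f\vartheta}(T)]\ge\prob_j[T_j=T]\longrightarrow1 . \qedhere
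\]
\end{proof}

\subsection{Auxiliary results for Section~\ref{S:smooth}}

We use semidefinite duality in the following form \citep[Theorem~3.1]{VB}. If a semidefinite programme and its dual are both strictly feasible, then both optima are attained and the optimal values agree.

\begin{lemma}\label{lem:sdp}
Let $(A,b,h)$ be controllable and observable, and let $p>0$. The maximum in \eqref{eq:primal} is attained and positive, and the following hold.
\begin{enumerate}
\item[(a)] There are a positive definite $\Lambda\in\Real^{n\times n}$, a vector $k\in\Real^n$ and a number $\mu\ge0$ with $\mu p+k^*\Lambda k\le2\ell(p)$ and
\begin{equation}\label{eq:dissip}
2y^*\Lambda\big((A-kh^*)y+bt\big)\le\mu t^2-(h^*y)^2,\qquad y\in\Real^n,\ t\in\Real .
\end{equation}
The matrix $\Lambda$ stays bounded as $p$ ranges over a compact subset of $(0,\infty)$.
\item[(b)] For some $1\le r\le n$, the relations \eqref{eq:alg} with $\sigma=0$ have a solution with $\norm{g}^2=2\ell(p)$ and $\norm{v}^2\le p$.
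\end{enumerate}
\end{lemma}

\begin{proof}
By Schur complements, \eqref{eq:primal} amounts to maximising $h^*\Sigma h$ subject to
\[
F_1:=\begin{pmatrix}\Sigma&w\\w^*&p\end{pmatrix}\ge0,\qquad
F_2:=\begin{pmatrix}A\Sigma+\Sigma A^*+bw^*+wb^*&\Sigma h\\h^*\Sigma&1\end{pmatrix}\ge0 .
\]
The dual programme minimises $\mu p+s$ over symmetric $\Lambda$, vectors $\lambda$ and numbers $\mu,s$, subject to
\[
U_1:=\begin{pmatrix}\lambda h^*+h\lambda^*-\Lambda A-A^*\Lambda-hh^*&-\Lambda b\\-b^*\Lambda&\mu\end{pmatrix}\ge0,\qquad
U_2:=\begin{pmatrix}\Lambda&-\lambda\\-\lambda^*&s\end{pmatrix}\ge0 .
\]
For all values of the variables,
\begin{equation}\label{eq:gap}
\mu p+s=h^*\Sigma h+\trace(U_1F_1)+\trace(U_2F_2).
\end{equation}

We first check strict feasibility. By controllability there is $x\in\Real^n$ such that $A_1:=A+bx^*$ has its spectrum in the open right half-plane. Let $\Sigma_0>0$ solve $A_1\Sigma_0+\Sigma_0A_1^*=\id$. Then $(\Sigma,w)=\varepsilon(\Sigma_0,\Sigma_0x)$ is strictly feasible for small $\varepsilon>0$, and its value is positive. By observability there is $k_0$ such that $A_2:=A-k_0h^*$ has its spectrum in the open left half-plane. Let $\Lambda>0$ solve $\Lambda A_2+A_2^*\Lambda=-\id-hh^*$. With $\lambda=\Lambda k_0$ and large $\mu$ and $s$, this is strictly feasible for the dual. So both optima are attained, with value $2\ell(p)>0$. Fix optimal solutions from now on.

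(a) Suppose that $\Lambda y=0$. Then $U_2\ge0$ forces $\lambda^*y=0$. The quadratic form of $U_1$ at $(y,0)$ therefore equals $-(h^*y)^2$. It follows that $h^*y=0$ and that $(y,0)$ lies in the kernel of $U_1$, which gives $\Lambda Ay=0$. Thus the kernel of $\Lambda$ is invariant under $A$ and orthogonal to $h$. By observability it is trivial, so $\Lambda>0$.

Set $k:=\Lambda^{-1}\lambda$. Then $U_1\ge0$ is \eqref{eq:dissip}, and $U_2\ge0$ gives $k^*\Lambda k\le s=2\ell(p)-\mu p$. For $p\in[p_0,p_1]$, evaluate \eqref{eq:gap} at the dual optimum for $p$ and at one fixed primal point that is strictly feasible for $p_0$. This gives $\trace(U_2F_2^0)\le2\ell(p_1)$ for a fixed matrix $F_2^0>0$, which bounds $\Lambda$.

(b) At the optimal pair, \eqref{eq:gap} gives $\trace(U_2F_2)=0$, and hence $U_2F_2=0$. Since $U_2$ has rank at least $n$, the rank of $F_2$ is at most one. Its Schur complement therefore vanishes:
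\[
A\Sigma+\Sigma A^*+bw^*+wb^*=\Sigma hh^*\Sigma .
\]
Write $\Sigma=BB^*$, where $B\in\Real^{n\times r}$ has full column rank $r\ge1$. From $ww^*\le p\Sigma$ we get $w=Bv$ with $\norm{v}^2\le p$. Put $g:=B^*h$, so that $\norm{g}^2=2\ell(p)$, and put $F:=AB+bv^*$. The last display becomes
\[
FB^*+BF^*=Bgg^*B^* .
\]
If $B^*y=0$, this gives $BF^*y=0$, and so $F^*y=0$. Hence the range of $F$ lies in that of $B$, and $F=BH$ for some $H\in\Real^{r\times r}$. Then $B(H+H^*-gg^*)B^*=0$, so $H+H^*=gg^*$.
\end{proof}

\begin{remark}\label{rem:rho}
We compute the values in Corollary~\ref{cor:sobolev}. The matrix $E$ is $e_1e_1^*$ plus a skew-symmetric matrix. Clearly $\rho_1=1$. For $m=2$, with $x:=E_{21}^2$, we have $\norm{E^2e_1}^2=(1-x)^2+x$, whose minimum is $3/4$.

For $m=3$, a rotation fixing $e_1$ makes $E_{31}=0$. With $x:=E_{21}^2$ and $y:=E_{32}^2$,
\[
\norm{E^3e_1}^2=(1-2x)^2+x(1-x-y)^2+xy .
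\]
For fixed $x$, a minimiser is $y=(1/2-x)^+$. On $[0,1/2]$ the resulting value is $1-13x/4+3x^2$, which is decreasing there. On $[1/2,\infty)$ it is $1-3x+2x^2+x^3$. This is smallest at $x=(\sqrt{13}-2)/3$, where it equals $(97-26\sqrt{13})/27$.
\end{remark}

\end{document}
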